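# Minimax Regret Bounds for Low-Rank Bandits with Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits whose parameter is a $d_1\times d_2$ matrix of rank at most $r$. For square matrices, Lu, Meisami, and Tewari bounded the minimax regret between $\Omega(dr\sqrt T)$ and $\tilde O(d^{3/2}\sqrt{rT})$ and conjectured that the upper bound is tight. First, we prove the conjectured lower bound in the contextual model, where the action sets may depend on the past. For every shape, rank, and horizon, the minimax regret in this model is within universal constants of $\sqrt{pT\log(1+T/p)}$, where $p=d_1d_2(d_1+d_2)r$. Then, we show that the dependence on the past matters: on any fixed action set, sufficiently wide matrices admit the smaller, optimal rate $\tilde O(d_2r\sqrt T)$. Finally, we apply our bounds to bilinear bandits, tensor bandits, and multi-task bandits with a shared representation.

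## I. Introduction

In a linear contextual bandit, an agent repeatedly receives a set of feature vectors, selects one, and observes a noisy linear function of it. The usual model allows the sets to depend on everything that happened before [1]. When the features describe pairs, such as a user and an item, the unknown parameter is a matrix, and it is often assumed to have low rank.

Ignoring the rank of a $d\times d$ parameter gives regret $\tilde O(d^2\sqrt T)$ [1]. Jun et al. [2] obtained $\tilde O(d^{3/2}\sqrt{rT})$ for rank-one actions under conditioning assumptions, and asked whether this rate is tight. Lu, Meisami, and Tewari [3] reached the same rate for general matrix actions. They proved a lower bound of $\Omega(dr\sqrt T)$ and conjectured that $\Omega(d^{3/2}\sqrt{rT})$ holds for small $r$ [3, Section 7].

Later work found better rates in special cases. For fixed sets of rank-one actions, the factor $\sqrt r$ can be removed [4]. Some rank-one problems on the unit ball have regret $\tilde O(d\sqrt T)$ [5], and other bounds depend on the conditioning of the action set [6]. A gap of the same size, $\sqrt{d/k}$, appears when many linear bandits share a $k$-dimensional representation [7].

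In this paper, we close both gaps for adaptively chosen action sets. The hard parameters are supported on one unknown block of rows. For each block, the adversary computes the posterior mean that the agent would have if that block were the right one, and offers only actions orthogonal to all these means. Every block then predicts the same mean reward, so the agent learns almost nothing about which block to explore.

Our contributions are the following:

- A lower bound for every parameter space that contains $N$ orthogonal blocks of dimension $n$ (Theorem 1). It is paired with an upper bound in terms of covering numbers, obtained by standard methods (Theorem 2).
- An algorithm for fixed action sets that selects a subspace using fewer samples than estimating the parameter would require (Theorem 3). It shows that Theorem 1 is false for fixed action sets.
- The minimax regret, including its logarithmic factor, for low-rank matrix, tensor, and multi-task bandits, and the minimax regret up to a logarithm for bilinear bandits of constant rank (Section IV).

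The problems in [2], [3] are formulated with a fixed action set. In that model, we determine the rate only for sufficiently wide matrices. We do not decide the conjecture for square matrices with a fixed action set.

The closest precedents for our lower bound concern unstructured parameters. Lattimore [8] used adaptively chosen covariates to make linear regression harder. Jin [9] showed that adaptive action sets increase the regret of finite-armed linear bandits. Rescaling the actions over time to gain a logarithmic factor is an idea of Li, Wang, and Zhou [10].

## II. Preliminaries

### A. General Notation

Matrices and tensors are identified with vectors, so $\|\cdot\|$ is the Euclidean or Frobenius norm. The unit ball of $\mathbb R^D$ is $\mathbb B$. The letter $C$ denotes a universal constant that may change between lines. For $p>0$, let
$$\Psi(p,T):=\sqrt{pT\log(1+T/p)}.$$
This function is nondecreasing in $p$ and satisfies $\Psi(cp,T)\ge\sqrt c\,\Psi(p,T)$ for $c\in(0,1]$. It lies in $[0.8T,T]$ when $T\le p$.

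We use the elementary bounds
$$\log(1+x)\le \frac{x}{\sqrt{1+x}}\quad\text{and}\quad\log(1+x)\le 2x^{1/4},\qquad x\ge0.\tag{1}$$
A standard Gaussian vector $G\in\mathbb R^k$ satisfies
$$\mathbb E\|G\|\ge \mathbb E\|G\|_1/\sqrt k=\sqrt{2k/\pi}.\tag{2}$$
The unit ball of any $k$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2/\varepsilon)^k$ points.

### B. Problem Setting: Structured Linear Bandits

We allow $M$ tasks to be played in parallel. The case $M>1$ is needed only in Section IV-D. The parameter $\theta=(\theta_1,\dots,\theta_M)$ belongs to a known set $\mathcal O\subseteq\mathbb B^M$.

In round $t\in[T]$, an adversary presents a nonempty compact set $\mathcal A_{t,i}\subseteq\mathbb B$ for each task $i$. The agent selects actions $A_{t,i}\in\mathcal A_{t,i}$ and observes
$$R_{t,i}=\langle A_{t,i},\theta_i\rangle+Z_{t,i},$$
where the $Z_{t,i}$ are independent $\mathcal N(0,1)$ variables. The history $H^t$ consists of the action sets, actions, and rewards before round $t$. A policy draws the actions from a distribution determined by $H^t$ and the current sets. The adversary may use $H^t$ and $\theta$, although the adversaries in our lower bounds use only $H^t$.

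**Definition 1.** The *minimax regret* of $\mathcal O$ is
$$\mathrm{REG}_T(\mathcal O):=\inf_{\text{policy}}\ \sup_{\theta\in\mathcal O,\ \text{adversary}}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^M\max_{a\in\mathcal A_{t,i}}\langle a-A_{t,i},\theta_i\rangle .$$
For $M=1$, we write $\mathrm{REG}^{\mathrm{fix}}_T(\mathcal O)$ when the adversary must present the same set in every round.

**Definition 2.** The set $\mathcal O$ *contains $N$ blocks of dimension $n$* if there are mutually orthogonal $n$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_N\subseteq\mathbb R^D$ such that $(\mathcal S_j\cap\mathbb B)^M\subseteq\mathcal O$ for every $j$.

## III. Main results

Section III-A proves the lower bound, and Section III-B gives the upper bound that matches it in our applications. Section III-C treats fixed action sets.

### A. Bounding the minimax regret from below

Suppose that $\mathcal O$ contains $N$ blocks of dimension $n$, and fix $s>0$. For each task $i$ and block $j$, we define a vector $m_{t,i,j}\in\mathcal S_j$ and a positive definite operator $\Sigma_{t,i,j}$ on $\mathcal S_j$. Omitting $i$ and $j$, they start from $m_1=0$ and $\Sigma_1=s^2I$ and evolve as
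$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+a_ta_t^\top,\qquad \Sigma_{t+1}^{-1}m_{t+1}=\Sigma_t^{-1}m_t+a_tR_{t,i},\tag{3}$$
where $a_t$ is the projection of $A_{t,i}$ onto $\mathcal S_j$. These are the posterior mean and covariance for a Gaussian prior on block $j$. Both are functions of $H^t$.

Block $j$ is *fresh* for task $i$ in round $t$ if at most $4T/N$ of the earlier actions in that task were nonzero elements of $\mathcal S_j$.

**Lemma 1.** *Let $n\ge2$, $s^2\le 1/(64n\sqrt M)$, and let $\gamma>0$ satisfy $MT\gamma^2\le N/50$. Suppose that each $\mathcal A_{t,i}$ is a function of $H^t$, contains $0$, and is contained in $\mathbb B\cap\bigcup_j\mathcal S_j$. Suppose also that, for all $t,i,j$:*

*(a) every $a\in\mathcal A_{t,i}\cap\mathcal S_j$ satisfies $\langle a,m_{t,i,j}\rangle=0$ and $a^\top\Sigma_{t,i,j}a\le\gamma$;*

*(b) if block $j$ is fresh, then for a standard Gaussian vector $G$ in $\mathcal S_j$,*
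$$\mathbb E_G\max_{a\in\mathcal A_{t,i}\cap\mathcal S_j}\langle a,\Sigma_{t,i,j}^{1/2}G\rangle\ge0.4\sqrt{n\gamma}.$$

*Then every policy has expected regret at least $MT\sqrt{n\gamma}/5$ for some $\theta\in\mathcal O$.*

*Proof:* By (a), the agent's expected reward is zero, and the blocks differ only slightly in the reward variance they predict. A comparison with pure noise, as in the multi-armed lower bound of [11], shows that the true block usually stays fresh. By (b), a good action is then available. Appendix A gives the full argument. ∎

**Theorem 1.** *Assume that $\mathcal O$ contains $N$ blocks of dimension $n\ge2$, and let $x=T/(Nn^2)$. If*
$$M(1+x)\log^2(1+x)\le x^2,\tag{4}$$
*then*
$$\mathrm{REG}_T(\mathcal O)\ge\frac M{40}\,\Psi(Nn^2,T).$$
*Condition (4) holds for every $T$ if $M=1$, and for every $M$ if $x\ge64M^2$.*

*Proof:* The last sentence follows from (1). Set
$$s^2=\frac1{64n\sqrt M},\qquad\gamma=\frac{\log(1+x)}{64nx},$$
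and let the adversary present
$$\mathcal A_{t,i}=\bigcup_{j=1}^N\big\{a\in\mathcal S_j\cap\mathbb B:\ \langle a,m_{t,i,j}\rangle=0,\ a^\top\Sigma_{t,i,j}a\le\gamma\big\}.$$
By (4),
$$\frac{MT\gamma^2}{N}=\frac{M\log^2(1+x)}{4096\,x}\le\frac1{4096},\qquad \frac{s^2}{\gamma}\ge\sqrt{1+x}.$$
Property (a) holds by construction, so only (b) remains.

Fix a fresh block and omit the indices. Each nonzero update in (3) multiplies $\det\Sigma^{-1}$ by $1+a^\top\Sigma a\le e^\gamma$. Hence
$$\log\det(s^2\Sigma^{-1})\le\frac{4T\gamma}N=\frac n{16}\log(1+x).$$
All eigenvalues of $\Sigma$ are at most $s^2$, and each eigenvalue below $\gamma$ contributes at least $\frac12\log(1+x)$ to the left side. Therefore, the eigenvectors with eigenvalue at least $\gamma$ span a subspace $\mathcal U$ of dimension at least $7n/8$.

Let $\mathcal W$ consist of the vectors of $\mathcal U$ orthogonal to $\Sigma^{-1/2}m$. Then $\dim\mathcal W\ge7n/8-1\ge3n/8$. For every unit vector $w\in\mathcal W$, the action $\sqrt\gamma\,\Sigma^{-1/2}w$ is available. Maximizing over these actions and using (2) gives
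$$\mathbb E_G\max_a\langle a,\Sigma^{1/2}G\rangle\ge\sqrt{\frac{3n\gamma}{4\pi}}\ge0.4\sqrt{n\gamma}.$$
Lemma 1 completes the proof, since $T\sqrt{n\gamma}=\Psi(Nn^2,T)/8$. ∎

With $D=Nn$ and $M=1$, the bound is at least of order $\sqrt{nDT}$ once $T\ge nD$. This is the rate of the lower bound for $n$-sparse parameters [12, Chapter 24]. The usual sparse construction uses $(D/n)^n$ possible supports, whereas Theorem 1 uses only $D/n$. This smaller family fits inside the set of low-rank matrices.

### B. Bounding the minimax regret from above

The next bound uses Exp4 [11] with linear reward estimates, as in [13], [14]. The method is not new. We include a proof to track the logarithm and to cover parallel tasks.

**Theorem 2.** *Assume that $\mathcal O$ has an $\varepsilon$-net $\mathcal E$ in the norm $\max_i\|\theta_i\|$, and let $H\ge\max\{1,\log|\mathcal E|\}$. Then*
$$\mathrm{REG}_T(\mathcal O)\le15\sqrt{MDTH}+6(M+D)H+4\varepsilon MT .$$

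*Proof:* Let
$$\eta=\min\Big\{\sqrt{\tfrac H{13MDT}},\ \tfrac1{3M},\ \tfrac1{2D}\Big\}.$$
Each $e\in\mathcal E$ recommends an action $x_{t,i}(e)\in\arg\max_{a\in\mathcal A_{t,i}}\langle a,e_i\rangle$. The agent keeps weights
$$p_t(e)\propto\exp\Big(\eta\sum_{t'<t}\sum_i\hat g_{t',i}(e)\Big),$$
with the estimates $\hat g$ defined below.

By the Kiefer–Wolfowitz theorem [15], a finite subset of $\mathbb R^D$ carries a distribution whose second moment matrix $Q$ has the span of the set as its range and satisfies $x^\top Q^+x\le D$ on the set. Independently for each task, the agent samples from such a distribution on the recommended actions with probability $\eta D$. Otherwise, it plays $x_{t,i}(e)$ with $e\sim p_t$.

Let $Q_{t,i}$ be the second moment matrix of the resulting action, and put
$$\hat g_{t,i}(e)=x_{t,i}(e)^\top Q_{t,i}^+A_{t,i}R_{t,i},\qquad \ell_{t,i}(e)=x_{t,i}(e)^\top Q_{t,i}^+x_{t,i}(e).$$
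Write $\mathbb E_t$ for the expectation given the history and the current sets. Then
$$\mathbb E_t\hat g_{t,i}(e)=\langle x_{t,i}(e),\theta_i\rangle,\qquad \ell_{t,i}(e)\le1/\eta,\qquad \sum_ep_t(e)\ell_{t,i}(e)\le2D.$$

Set $y=\eta\,x_{t,i}(e)^\top Q_{t,i}^+A_{t,i}$ and $\mu=\langle A_{t,i},\theta_i\rangle$. Both lie in $[-1,1]$. Since $e^z\le1+z+z^2$ for $z\le3/2$,
$$\mathbb E_te^{\eta\hat g_{t,i}(e)}=\mathbb E_te^{y\mu+y^2/2}\le\mathbb E_t[1+y\mu+3y^2]\le\exp\big(\eta\langle x_{t,i}(e),\theta_i\rangle+3\eta^2\ell_{t,i}(e)\big).$$

Let $g_t^\star=\sum_i\max_{a\in\mathcal A_{t,i}}\langle a,\theta_i\rangle$ and $\Delta_t(e)=g_t^\star-\sum_i\langle x_{t,i}(e),\theta_i\rangle$. The numbers $u=\eta\Delta_t(e)$ and $w=3\eta^2\sum_i\ell_{t,i}(e)$ lie in $[0,1]$, so $e^{w-u}\le1-u/2+2w$. Jensen's inequality and independence across tasks give
$$\mathbb E_t\log\sum_ep_t(e)e^{\eta\sum_i\hat g_{t,i}(e)}\le\eta g_t^\star-\frac\eta2\sum_ep_t(e)\Delta_t(e)+12\eta^2MD .$$

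Let $e^\circ$ be the net point closest to $\theta$, so that $\Delta_t(e^\circ)\le2\varepsilon M$. The logarithms on the left telescope, and their sum is at least $\eta\sum_{t,i}\hat g_{t,i}(e^\circ)-H$. Therefore,
$$\mathbb E\sum_t\sum_ep_t(e)\Delta_t(e)\le\frac{2H}\eta+24\eta MDT+4\varepsilon MT .$$
The exploration rounds add at most $2\eta MDT$. Substituting $\eta$ proves the claim. ∎

Suppose that $M=1$ and that $\mathcal O$ has $\varepsilon$-nets of size $(c/\varepsilon)^h$ for all $\varepsilon\le1$, where $c\ge3$ and $h\ge1$. Then
$$\mathrm{REG}_T(\mathcal O)\le C_c\,\Psi(Dh,T),\tag{5}$$
where $C_c$ depends only on $c$. For $T\le Dh$, this follows from the trivial bound $2T$. For $T>Dh$, take $\varepsilon=\sqrt{Dh/T}$ in Theorem 2 and use $Dh\log(1+T/(Dh))\le\Psi(Dh,T)$.

### C. Bounding the regret on a fixed action set

On a fixed action set, the agent can collect a batch of data whose design does not react to the noise in that batch. The fit of an $n$-dimensional subspace can then be assessed with fluctuations of order $\sqrt n$, although estimation within it has squared error of order $n$. This effect is classical in Gaussian testing [16].

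In this subsection, $M=1$ and $\mathcal S_1,\dots,\mathcal S_N$ are arbitrary subspaces of dimension at most $n$, where $1\le n\le D$. Put
$$L=2\log(3NT),\qquad\Lambda=n(n+L)+DL\big(L+\sqrt{nL}\big).$$

**Lemma 2.** *Let $\mathcal B\subseteq\mathbb B$ be finite and let $\varepsilon\in(0,1]$. There is a procedure that plays at most $C(\Lambda/\varepsilon^2+LD^2)$ actions from $\mathcal B$ and has the following guarantee. If $\theta\in\bigcup_j\mathcal S_j$, then with probability at least $1-T^{-2}$ it estimates $\langle a,\theta\rangle$ within $\varepsilon$ for all $a\in\mathcal B$.*

*Proof:* The procedure uses a design under which each action is predicted stably by most of the remaining subspaces. It then tests their fit. Either half of them are rejected, or each action has a subspace that both fits and predicts it stably. Appendix A gives the full argument. ∎

**Theorem 3.** *Assume that every point of $\mathcal O$ is within distance $1/T$ of $\mathbb B\cap\bigcup_j\mathcal S_j$. Then*
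$$\mathrm{REG}^{\mathrm{fix}}_T(\mathcal O)\le C\big(\sqrt{\Lambda T}+LD^2\big).$$

*Proof:* Replace the action set by a finite $1/T$-net of it, which costs at most $1$ in regret. We use phased elimination [12, Chapter 22]. In phase $h=1,2,\dots$, apply Lemma 2 to the remaining actions with $\varepsilon_h=2^{-h}$. Discard the actions whose estimate is more than $2\varepsilon_h$ below the largest estimate.

Suppose first that $\theta\in\mathbb B\cap\bigcup_j\mathcal S_j$. With probability at least $1-1/T$, all completed phases succeed. An optimal action then always survives, and every action played in phase $h$ has gap at most $8\varepsilon_h$. With $\varepsilon_\star=\sqrt{\Lambda/T}$, the regret on this event is at most
$$8\varepsilon_\star T+C\sum_{h:\,\varepsilon_h\ge\varepsilon_\star}\varepsilon_h\Big(\frac\Lambda{\varepsilon_h^2}+LD^2\Big)\le C\big(\sqrt{\Lambda T}+LD^2\big).$$
The complementary event contributes at most $2$.

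Finally, moving $\theta$ by at most $1/T$ changes the regret of any action sequence by at most $2$. By Pinsker's inequality, it changes the law of the history by at most $1/(2\sqrt T)$ in total variation. The expected regret thus changes by at most $2+\sqrt T$. ∎

For the union of $N$ orthogonal blocks in dimension $D=Nn$, the leading term is $\tilde O\big((n+N^{1/2}n^{3/4})\sqrt T\big)$. Against an adaptive adversary, Theorem 1 gives $\Omega(N^{1/2}n\sqrt T)$ for the same parameters and long horizons.

## IV. Applications

### A. Low-rank matrix bandits

Let $M=1$ and $1\le r\le d_1\le d_2$, with $d_2\ge2$. Let $\mathcal O_r$ be the set of $d_1\times d_2$ matrices with rank at most $r$ and Frobenius norm at most one. For $d_1=d_2=d$, the bounds of [3] differ by a factor $\sqrt{d/r}$, apart from logarithms. The next corollary removes this gap for adaptive action sets.

**Corollary 1.** *Let $p=d_1d_2(d_1+d_2)r$. For every $T\ge1$,*
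$$\frac1{80}\sqrt{pT\log(1+T/p)}\ \le\ \mathrm{REG}_T(\mathcal O_r)\ \le\ C\sqrt{pT\log(1+T/p)} .$$

*Proof:* Take $N=\lfloor d_1/r\rfloor$ disjoint groups of $r$ rows. The matrices supported on one group have rank at most $r$ and form a block of dimension $n=rd_2$. Since $Nn^2\ge d_1d_2^2r/2\ge p/4$, Theorem 1 gives the lower bound.

Every element of $\mathcal O_r$ can be written as $UW$, with $U\in\mathbb R^{d_1\times r}$, $\|U\|_{\mathrm{op}}\le1$, and $\|W\|\le1$. Covering each factor at scale $\varepsilon/2$ gives an $\varepsilon$-net of size at most $(5/\varepsilon)^{(d_1+d_2)r}$. The upper bound follows from (5). ∎

In particular, for square matrices the minimax regret is linear until $T$ is of order $d^3r$, and it is $\Omega(d^{3/2}\sqrt{rT})$ afterwards. For fixed action sets, the rate in Corollary 1 is not the right one in general.

**Corollary 2.** *The fixed-set minimax regret satisfies*
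$$\mathrm{REG}_T^{\mathrm{fix}}(\mathcal O_r)=\tilde O\Big(r\big(d_2+d_1^{5/4}d_2^{3/4}\big)\sqrt T+rd_1^3d_2^2\Big).$$
*If $d_2\ge d_1^5$ and $T\ge d_2^4$, then $\mathrm{REG}_T^{\mathrm{fix}}(\mathcal O_r)=\tilde\Theta(rd_2\sqrt T)$.*

*Proof:* Cover the factors $U$ at scale $1/T$ by matrices $U_1,\dots,U_N$ of operator norm at most one, where $N\le(3T)^{d_1r}$. Apply Theorem 3 to $\mathcal S_j=\{U_jW:W\in\mathbb R^{r\times d_2}\}$, with $n=rd_2$, $D=d_1d_2$, and $L=\tilde O(rd_1)$.

For the lower bound, use the unit ball of one block as the action set. The $n$-dimensional unit ball has minimax regret $\Omega(n\sqrt T)$ over $\|\theta\|\le1$ when $T\ge n^2$ [12, Theorem 24.2]. ∎

In this regime, adaptivity of the action sets costs a factor $\sqrt{d_1/r}$, up to logarithms.

### B. Bilinear bandits

In the bilinear model [2], an action set has the form $\{xy^\top:x\in\mathcal X,\ y\in\mathcal Y\}$. The sets in the proof of Theorem 1 do not have this product form. We can impose it at the cost of the logarithm, even if only $\mathcal Y$ changes between rounds.

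**Corollary 3.** *Let $d_1\le d_2$ and $d_2\ge4$. There are a fixed set $\mathcal X$ and adaptively chosen sets $\mathcal Y_t$ such that every policy has expected regret $\Omega(\min\{T,d_2\sqrt{d_1T}\})$ for some parameter in $\mathcal O_1$.*

*Proof:* Let $n=d_2$ and $N=\min\{d_1,\lfloor n/4\rfloor\}\ge d_1/8$. The blocks are the first $N$ rows, each identified with $\mathbb R^n$. Set
$$s^2=\gamma=\frac1{64}\min\Big\{\frac1n,\frac{nN}T\Big\}.$$
Let $\mathcal X$ consist of the first $N$ standard basis vectors, and let $\mathcal Y_t$ be the unit ball of the orthogonal complement of $m_{t,1,1},\dots,m_{t,1,N}$. Then $T\gamma^2\le N/4096$. Property (a) holds because every covariance satisfies $\Sigma\preceq\gamma I$.

For a fresh block, $\operatorname{tr}(\Sigma^{-1}-\gamma^{-1}I)\le4T/N\le n/(16\gamma)$. Thus at least $15n/16$ eigenvalues of $\Sigma$ are at least $\gamma/2$. In the span of their eigenvectors, the vectors orthogonal to $\Sigma^{-1/2}m_{t,1,k}$ for all $k\in[N]$ form a subspace $\mathcal W$ of dimension at least $11n/16$.

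For every unit vector $w\in\mathcal W$, we have $\sqrt{\gamma/2}\,\Sigma^{-1/2}w\in\mathcal Y_t$. By (2), the expectation in (b) is at least $\sqrt{11n\gamma/(16\pi)}\ge0.4\sqrt{n\gamma}$. Lemma 1 gives regret at least $\frac1{40}\min\{T,n\sqrt{NT}\}$. ∎

Together with Corollary 1, this gives the rate $\tilde\Theta(\min\{T,d^{3/2}\sqrt T\})$ for square bilinear bandits of constant rank with adaptive action sets.

### C. Low-rank tensor bandits

Let $\mathcal O_{r,q}$ be the set of order-$q$ tensors of side $d$ and norm at most one whose $q$ unfoldings all have rank at most $r$.

**Corollary 4.** *Let $q,d\ge2$ and $1\le r\le d$. Up to constants depending only on $q$, the minimax regret $\mathrm{REG}_T(\mathcal O_{r,q})$ equals $\Psi\big(d^q(dr+r^q),T\big)$.*

*Proof:* A tensor supported on a box of shape $r\times d\times1\times\dots\times1$ or $r\times\dots\times r$ satisfies the rank constraints. Use the shape with more entries, so that $n=\max\{dr,r^q\}$. Disjoint copies of it cover at least $(d/2)^q$ entries. Hence $Nn^2\ge(d/2)^qn$, and Theorem 1 gives the lower bound.

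For the upper bound, write the tensor as a core of side $r$ and norm at most one, multiplied by $q$ factors of operator norm at most one. Covering each component at scale $\varepsilon/(q+1)$ gives (5) with $h=r^q+qdr$ and $c=3(q+1)$. ∎

### D. Multi-task bandits with a shared representation

Let $D=d$, and let $\mathcal O_{k}^{\mathrm{mt}}$ consist of the tuples $(\theta_1,\dots,\theta_M)\in\mathbb B^M$ that span at most $k$ dimensions. For changing action sets, Hu et al. [7] proved the upper bound $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ and the lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$.

These bounds differ when $M\gg d$. The lower bound leaves open whether, with enough tasks, each task becomes as easy as if the representation were known. For adaptive action sets and long horizons, it does not.

**Corollary 5.** *If $2\le k\le d\le M$ and $T\ge64M^4$, then*
$$\mathrm{REG}_T(\mathcal O^{\mathrm{mt}}_{k})=\Theta\big(M\sqrt{dkT\log T}\big).$$

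*Proof:* The set contains $N=\lfloor d/k\rfloor$ blocks of dimension $n=k$, and $dk/2\le Nn^2\le M^2$. Hence $x\ge T/M^2\ge\max\{64M^2,\sqrt T\}$. Theorem 1 gives the lower bound $\frac M{80}\sqrt{dkT\log T}$.

For the upper bound, write $\theta_i=Uw_i$ with $\|U\|_{\mathrm{op}}\le1$ and $\|w_i\|\le1$. Covering the factors shows that Theorem 2 applies with $\varepsilon=1/T$ and $H=2Mk\log(5T)$. Its first term dominates up to a constant, because $M^2\log(5T)\le T$. ∎

## V. Conclusion

We showed in Theorem 1 that adaptively chosen action sets can conceal which of a few subspaces contains the parameter. Combined with Theorem 2, this determines the minimax regret of low-rank matrix bandits in the contextual model and establishes there the rate conjectured in [3]. The same argument gives tight rates for tensors, for bilinear bandits of constant rank, and for shared representations.

Theorem 3 shows that fixed action sets can be polynomially easier. The minimax regret for square matrices on arbitrary fixed sets of matrix actions is not determined by our results, and neither is the dependence on the rank for adaptive bilinear bandits.

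## Appendix A: Proofs of lemmata

### Proof of Lemma 1

Fix a policy. Draw $J$ uniformly from $[N]$. Given $J=j$, draw $\Theta_1,\dots,\Theta_M$ independently from $\mathcal N(0,s^2I)$ on $\mathcal S_j$. Let $\mathbb P_j$ be the law of the full history given $J=j$. Let $\mathbb P_0$ be its law for the same policy and adversary when the parameter is zero.

*The posterior.* Neither the policy nor the adversary uses $\Theta$ except through the history, so their factors cancel in Bayes' rule. Given $J=j$, the history $H^t$, and the actions of round $t$, the vectors $\Theta_i$ are therefore independent, with laws $\mathcal N(m_{t,i,j},\Sigma_{t,i,j})$.

Each available action either lies in $\mathcal S_j$ or is orthogonal to it. By (a), under the same conditioning, the rewards of round $t$ are independent and
$$R_{t,i}\sim\mathcal N(0,1+V_{t,i,j}),\qquad0\le V_{t,i,j}\le\gamma.\tag{6}$$
Here $V_{t,i,j}$ is a function of the history and the action. For each $t$ and $i$, it is nonzero for at most one $j$.

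*The true block stays fresh.* For $v\ge0$,
$$D_{\mathrm{KL}}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1+v)\big)=\frac12\Big(\log(1+v)-\frac v{1+v}\Big)\le\frac{v^2}4 .$$
The chain rule and (6) give
$$\frac1N\sum_jD_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_j)\le\frac{MT\gamma^2}{4N}\le\frac1{200}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $0.05$.

On every history, and for every $t$ and $i$, at least three quarters of the blocks are fresh. It follows that
$$\mathbb P(J\text{ is fresh for task }i\text{ in round }t)\ge0.75-0.05=0.7 .$$

*The Bayesian regret.* Let $\rho_{t,i}=\max_{a\in\mathcal A_{t,i}}\langle a-A_{t,i},\Theta_i\rangle\ge0$. By (6), $\mathbb E\langle A_{t,i},\Theta_i\rangle=0$. Given $J$ and $H^t$, the vector
$$G=\Sigma_{t,i,J}^{-1/2}(\Theta_i-m_{t,i,J})$$
is standard Gaussian in $\mathcal S_J$. By (a), every available $a\in\mathcal S_J$ satisfies $\langle a,\Theta_i\rangle=\langle a,\Sigma_{t,i,J}^{1/2}G\rangle$. The best available mean reward is always nonnegative, so (b) yields
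$$\mathbb E\rho_{t,i}\ge0.7\cdot0.4\sqrt{n\gamma}=0.28\sqrt{n\gamma}.$$

*Restricting to the unit ball.* By (a), every available action satisfies $|\langle a,\Theta_i\rangle|\le\sqrt\gamma\,\|G\|$. Hence $\mathbb E\rho_{t,i}^2\le4n\gamma$. Let $F$ be the event $\max_i\|\Theta_i\|>1$. Markov's inequality for the fourth moment gives
$$\mathbb P(F)\le Ms^4n(n+2)\le2/64^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb E[\rho_{t,i}\mathbf 1_F]\le0.045\sqrt{n\gamma}$. Therefore,
$$\mathbb E\Big[\mathbf 1_{F^c}\sum_{t,i}\rho_{t,i}\Big]\ge0.235\,MT\sqrt{n\gamma}.$$
The event $F^c$ depends only on $\Theta$ and implies $\Theta\in\mathcal O$. Some parameter in $\mathcal O$ thus has expected regret at least $MT\sqrt{n\gamma}/5$. ∎

### Proof of Lemma 2

For a distribution $\pi$ on $\mathcal B$, write $\|v\|_\pi^2=\sum_a\pi(a)\langle a,v\rangle^2$.

*Designs.* We claim that for every nonempty $\mathcal J\subseteq[N]$ there are a distribution $\pi$ with at most $2D^2$ support points and numbers $\ell_j(a)\ge0$ such that, for all $a\in\mathcal B$,
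$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\ell_j(a)\le n,\qquad\langle a,v\rangle^2\le\ell_j(a)\|v\|_\pi^2\quad(j\in\mathcal J,\ v\in\mathcal S_j).\tag{7}$$

This follows from the argument of [15], applied to a sum of criteria. Let $\mathcal S_j'$ be the orthogonal complement of $\mathcal S_j\cap\mathcal B^\perp$ in $\mathcal S_j$, and let $a_j$ be the projection of $a$ onto it. On $\mathcal S_j'$, define $Q_j(\pi)=\sum_a\pi(a)a_ja_j^\top$. The function $\sum_{j\in\mathcal J}\log\det Q_j(\pi)$ is upper semicontinuous and finite at the uniform distribution. It therefore has a maximizer at which every $Q_j$ is invertible.

Put $\ell_j(a)=a_j^\top Q_j^{-1}a_j$. The derivative towards the point mass at $a$ is $\sum_j(\ell_j(a)-\dim\mathcal S_j')$, and it must be nonpositive. This proves the first part of (7). The second part is the Cauchy–Schwarz inequality. Carathéodory's theorem reduces the support to at most $D(D+1)/2+1\le2D^2$ points without changing the second moment matrix.

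Applied to the single subspace $\mathbb R^D$, the same argument gives a distribution $\pi_0$ with
$$\langle a,v\rangle^2\le D\|v\|_{\pi_0}^2\qquad(a\in\mathcal B,\ v\in\mathbb R^D).\tag{8}$$

*The procedure.* Set
$$\kappa=2\sqrt{nL}+6L,\qquad \tau=\frac{200D\kappa}{\varepsilon^2},\qquad \tau'=\frac{8n(\sqrt n+\sqrt{2L})^2}{\varepsilon^2}.$$
Start with $\mathcal J=[N]$ and proceed as follows.

1. Compute $\pi$ satisfying (7). Play each action $a$ exactly $\lceil\tau(\pi(a)+\pi_0(a))\rceil$ times. Let $X$ and $Y$ be the design matrix and the reward vector of this batch alone.
2. Let $P_j$ be the orthogonal projection onto $X\mathcal S_j$. Compute the scores $F_j=\|P_jY\|^2-\operatorname{rank}P_j$, and set
$$\mathcal J'=\Big\{j\in\mathcal J:F_j\ge\max_{k\in\mathcal J}F_k-2\kappa\Big\}.$$
3. If $|\mathcal J'|\le|\mathcal J|/2$, replace $\mathcal J$ by $\mathcal J'$ and return to step 1.
4. Otherwise, play each $a$ another $\lceil\tau'\pi(a)\rceil$ times, obtaining sample means $\bar Y(a)$ on the support of $\pi$. For $j\in\mathcal J'$, compute
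$$\hat v_j\in\arg\min_{v\in\mathcal S_j}\sum_a\pi(a)\big(\bar Y(a)-\langle a,v\rangle\big)^2 .$$
5. For each $a\in\mathcal B$, select $j\in\mathcal J'$ with $\ell_j(a)\le2n$ and return $\langle a,\hat v_j\rangle$.

The index in step 5 exists. By (7), at least half of $\mathcal J$ satisfies $\ell_j(a)\le2n$, while $\mathcal J'$ contains more than half of $\mathcal J$.

The set $\mathcal J'$ is never empty, so step 1 runs at most $1+\log_2N\le L$ times. The number of rounds is thus at most $L(2\tau+4D^2)+\tau'+2D^2$, as required.

*The tests.* Let $\theta\in\mathcal S_{j^\star}$ and condition on the past of one test batch. Then $Y=X\theta+\xi$ with $\xi$ standard Gaussian. Put $b_j=(I-P_j)X\theta$ and $F_0=\|X\theta\|^2+2\langle X\theta,\xi\rangle$. Expanding the square gives
$$F_j=F_0-\|b_j\|^2-2\langle b_j,\xi\rangle+\big(\|P_j\xi\|^2-\operatorname{rank}P_j\big).$$

A $\chi^2_k$ variable differs from $k$ by more than $2\sqrt{kL}+2L$ with probability at most $2e^{-L}$ [17, Lemma 1]. Also, $|\langle b_j,\xi\rangle|\le\sqrt{2L}\|b_j\|$ except with probability $2e^{-L}$. Since $2\sqrt{2L}\|b_j\|\le\|b_j\|^2/2+4L$ and $b_{j^\star}=0$, with probability at least $1-4Ne^{-L}$ we have
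$$F_j\le F_0-\tfrac12\|b_j\|^2+\kappa\quad\text{for all }j,\qquad F_{j^\star}\ge F_0-\kappa .$$

If this holds in every test batch, then $j^\star$ is never removed, and each $j\in\mathcal J'$ satisfies $\|b_j\|^2\le8\kappa$. After the last test, each $j\in\mathcal J'$ therefore has a point $v_j\in\mathcal S_j$ with
$$\|\theta-v_j\|_\pi^2+\|\theta-v_j\|_{\pi_0}^2\le\frac{8\kappa}\tau=\frac{\varepsilon^2}{25D}.\tag{9}$$

*The estimates.* Given the past, the variables $\sqrt{\pi(a)}\,(\bar Y(a)-\langle a,\theta\rangle)$ are independent centered Gaussians with variance at most $1/\tau'$. By Gaussian concentration, their projection onto a fixed subspace of dimension at most $n$ has norm at most $(\sqrt n+\sqrt{2L})/\sqrt{\tau'}$, except with probability $e^{-L}$.

Weighted least squares is an orthogonal projection. Hence, with probability at least $1-Ne^{-L}$, every $j\in\mathcal J'$ satisfies
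$$\|\hat v_j-v_j\|_\pi\le\|\theta-v_j\|_\pi+\frac{\varepsilon}{\sqrt{8n}} .$$
For the index selected in step 5, (7), (8), (9), and $n\le D$ now give
$$|\langle a,\hat v_j-\theta\rangle|\le\sqrt{2n}\Big(\frac\varepsilon{5\sqrt D}+\frac\varepsilon{\sqrt{8n}}\Big)+\frac\varepsilon5\le\varepsilon .$$

There are at most $2+\log_2N\le2N$ batches, so the total failure probability is at most $8N^2e^{-L}\le T^{-2}$. ∎
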